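# Correcting a Chatbot's Own Errors with Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

If a Transformer keeps the state of a conversation in its own earlier responses, must an error in those responses derail it? Friedman, Panigrahi and Chen found that Transformers trained on ELIZA conversations use their outputs as an implicit scratchpad, and that editing one output changes later ones. We prove that this fragility is avoidable, without generating any additional tokens.

First, assuming $\mathsf{TC}^0\ne\mathsf{NC}^1$, every finite-state chatbot that a constant-depth Transformer can run on clean transcripts can also be run in constant depth when each response is corrupted with probability $\eta<1/2$. With probability as close to one as desired, no error ever spreads, however long the conversation. The construction is unconditional; the assumption is used only to show that it covers every feasible chatbot.

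Second, we consider arbitrary computations in which each token depends on at most $d$ earlier tokens. Below constant noise thresholds, $O(\log n)$ narrow layers protect $n$ tokens, and $O(\log\log n)$ wide layers suffice when the prompt determines the dependencies. A constant number of layers protects a Turing machine that rewrites its tape at each step.

## 1 Introduction

A Transformer can obtain the state of a conversation in two ways. It can recompute the state from the user's inputs, or it can read the state off its own earlier responses. Friedman et al. (2024) built both mechanisms for the ELIZA chatbot and showed that trained models prefer the second. Their evidence was counterfactual: after an earlier response is edited, the model continues from the edited state.

The second mechanism is also the more powerful one. Under standard assumptions, a constant-depth Transformer cannot follow every finite automaton from its inputs alone (Liu et al., 2023), whereas intermediate outputs let it simulate Turing machines (Merrill and Sabharwal, 2024). But this power appears to require a perfect transcript. If each token is wrong with probability $\eta$, the first error arrives after about $1/\eta$ steps, and later steps build on it. Such compounding is a common argument against long autoregressive computations (Dziri et al., 2023).

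The classical remedy is redundancy: repeat steps, add check symbols, or rewind. An implicit scratchpad allows none of these, because the task prescribes every response. We ask whether the prescribed responses are already enough.

We show that they are, for two broad classes of chatbots. For finite-state chatbots (Sec. 3.1), noise below $1/2$ does not change which chatbots have constant-depth implementations, assuming $\mathsf{TC}^0\neq\mathsf{NC}^1$. This holds even if the user watches the errors and an adversary chooses the corrupted values. For sparse scratchpads (Sec. 3.2), which can express any polynomial-time computation, we prove a threshold theorem with no overhead in tokens. In both cases the model proposes exactly the original responses, and only its way of reading the transcript changes.

We then compare mechanisms (Sec. 4). A fixed hard-attention Transformer that needs its own outputs eventually loses track at any positive noise rate. Our constructions, in contrast, can depend on their outputs while passing counterfactual tests as though they ignored them.

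## 2 Background: Chatbots and Noisy Transcripts

### 2.1 Chatbots

At turn $t$, the user enters $a_t\in\Sigma$. A *chatbot* specifies the correct response $b_t\in\Gamma$ as a function of $a_1,\dots,a_t$. Both alphabets are finite, and $|\Gamma|\ge2$.

**Finite-state chatbots.** A finite-state chatbot has states $Q$, an initial state $q_0$, transitions $q_t=q_{t-1}\cdot a_t$, and responses $b_t=o(q_{t-1},a_t)$. We take it to be minimal: all states are reachable, and some input sequence distinguishes any two. ELIZA's response cycles have this form if each input is identified with the template it matches.

The *transcript automaton* reads pairs $(a,b)$. It moves from $q$ to $q\cdot a$ if $b=o(q,a)$, and to a dead state otherwise. This is the minimal automaton for the language of correct transcripts. We call the chatbot *transcript-solvable* if every subgroup of its transition monoid $M$ is solvable.

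For example, in the *cups chatbot* a ball lies under one of five cups. The user swaps two cups, and the chatbot announces the ball's position. Each pair $(a,b)$ is possible in only one state, so all subgroups of $M$ are trivial. Yet finding the ball from the user's inputs alone is $\mathsf{NC}^1$-hard (Barrington, 1989).

**Sparse chatbots.** In a *$d$-sparse* chatbot, turn $t$ has an instruction of $O(\log(t+1))$ bits, computed from $a_1,\dots,a_t$ by a fixed program in the sense of Sec. 3. The response is obtained by reading at most $d$ earlier responses in succession. Each address, and the final answer, is a fixed function of the instruction and the values read so far.

The turns read on the correct transcript are the *parents* of $t$. The chatbot is *static* if the addresses depend only on the instruction. Evaluating a Boolean circuit given in the prompt, one gate per turn, is static and 2-sparse.

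A *tape chatbot* copies its first $S+1$ inputs and then follows a fixed rule
$$b_t=g(b_{t-S-1},\,b_{t-S},\,b_{t-S+1}).$$
This describes a Turing machine that prints its tape of length $S$ once per step, with the machine's state attached to the scanned cell. It is a fixed-length version of the ELIZA Turing machine of Friedman et al. (2024, App. B.4).

### 2.2 Noisy Transcripts

At turn $t$, the model sees $a_1,y_1,\dots,a_{t-1},y_{t-1},a_t$ and proposes a response $\hat b_t$. The turn is then *corrupted* with probability $\eta$, independently of everything so far. If it is corrupted, an adversary chooses the recorded response $y_t$. Otherwise $y_t=\hat b_t$. The model is not told which turns were corrupted.

The model *fails* if $\hat b_t\ne b_t$ at some turn. Thus, when it does not fail, the only wrong responses are those the noise itself inserted. An *adaptive* user may choose each input after seeing the entire past, including which turns were corrupted.

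Unless stated otherwise, $0<\eta<1/2$. We write
$$\rho=2\sqrt{\eta(1-\eta)}<1 .$$

## 3 Constructions

This section states the results and explains the mechanisms. Complete proofs are in Appendix A.

**Setup.** We describe Transformers by RASP programs (Weiss et al., 2021) and, as Friedman et al. do, allow arbitrary position-wise functions. Position $t$ holds $(y_{t-1},a_t)$. A *program* is a finite list of operations, each producing an integer feature of $O(\log(t+1))$ bits:

- A position-wise operation applies any function to $t$ and a fixed number of features at $t$.
- An attention operation computes $\sum_{j\le t:\ \mathrm{key}(j)=\mathrm{query}(t)}\mathrm{value}(j)$.

The *depth* is the number of operations. One program applies at all lengths. On $n$ positions, a fixed program compiles to a causal softmax Transformer with constant depth, constant embedding dimension, $O(\log n)$-bit precision, and feedforward layers of polynomial width (App. A.1).

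By a *constant-depth Transformer* we mean a family with constant depth, polynomial size and logarithmic precision. Such families lie in $\mathsf{TC}^0$ (Merrill and Sabharwal, 2023; Li et al., 2024). All circuit classes are non-uniform.

### 3.1 Finite-State Chatbots

**Theorem 1.** *Let $\mathcal A$ be a finite-state chatbot.*

*(a) If $\mathcal A$ is transcript-solvable, there is a constant $L$ with the following property. For every $\eta<1/2$ and $\delta>0$, some program of depth $L$ fails with probability at most $\delta$ over an infinite conversation, against every adaptive user and adversary.*

*(b) Otherwise, no constant-depth Transformer runs $\mathcal A$ correctly even at $\eta=0$, unless $\mathsf{TC}^0=\mathsf{NC}^1$.*

For the cups chatbot, (a) is easy. The model takes the last $O(\log t)$ announcements, moves each through the later swaps, and holds a vote.

In general there are two obstacles. Responses may reveal nothing about part of the state for arbitrarily long, so no recent window suffices. Moreover, the shallow mechanism for crossing a long stretch may itself need the clean responses in that stretch, and these are what we are trying to recover.

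**Candidate sets.** We break this circularity in stages. A stage starts with a set of at most $r$ candidate states at every position, and ends with at most $r-1$.

Call a turn *quiet* if all candidates give the same response and all move to candidates. At a quiet turn the model knows the clean response, whatever was recorded. It can therefore cross any run of quiet turns in constant depth.

We group the other turns into blocks of logarithmic size. During a block, two candidates merge, or one drops out, or the candidates disagree often enough for a vote to reject one. Each case removes a candidate. After $|Q|-1$ stages, the state is known.

**Scope.** Every masked hard-attention Transformer without position embeddings defines a finite-state chatbot with a star-free transcript language (Yang et al., 2024). So does every deterministic model that depends only on a bounded window of tokens. Star-free languages have trivial subgroups, so Theorem 1(a) makes all these models tolerate noise.

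The threshold $1/2$ is optimal for adversarial replacements, unless $\mathsf{TC}^0=\mathsf{NC}^1$. If replacements are uniformly random, every rate below $1$ can be tolerated (App. A.2).

### 3.2 Sparse Scratchpads

A sparse chatbot can have exponentially many states, so we can no longer list candidates. Instead we use a simple observation. If two transcripts obey the same rules and differ at some turn, they differ at one of its parents, and hence along a whole backward path. At low noise, every long path is mostly uncorrupted, so the record favors the correct transcript.

**Theorem 2.** *Fix a $d$-sparse chatbot, $\eta$, and $\delta>0$. Suppose the user's inputs are chosen independently of the noise. Against every adversary, each of the following models fails within $n$ turns with probability at most $\delta$.*

*(a) If $d\rho<1$: a program of depth $O(\log n)$ that keeps a constant number of features.*

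*(b) If the chatbot is static and $\eta\le(4ed)^{-12}$: a Transformer with $O(\log\log n)$ layers, polynomial width and logarithmic precision.*

*(c) For a tape chatbot with $3\rho<1$: a constant-depth Transformer, whose depth and size bound are independent of $S$.*

Part (a) tolerates 6.6% noise for circuit evaluation, and part (c) tolerates 2.8% for Turing machines. Circuit evaluation is $\mathsf P$-complete, so these models cannot simply be recomputing everything from the prompt, unless $\mathsf P\subseteq\mathsf{NC}$.

**Option 1: Voting.** Each position holds an estimate of its response and a confidence. In one round, it recomputes the response from earlier estimates and inherits the least confidence among those it read. The recorded token then votes for or against the result. All rounds use the same operations (App. A.3).

**Option 2: Certifying.** A guess for the recent ancestors of a turn can be checked in parallel. It must obey the rules and agree with the record on most of every path. For a tape, there are only polynomially many guesses to try (App. A.4).

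**Option 3: Patching.** In general there are too many guesses. We construct one by running a decoder of half the radius at every recent ancestor. This decoder makes errors, but they disappear after a small set of recorded tokens is repaired. All repairs needed along one branch of the recursion fit in one connected set of size $O(\log n)$. The model tries all such sets at once and doubles its radius at each level (App. A.5).

## 4 Comparing Memory Mechanisms

### 4.1 Which Models Must Lose Track?

Theorem 1 uses features whose precision grows with the position. Hard attention without position embeddings has no such resource.

**Proposition 3.** *Suppose some input word permutes two or more states of a finite-state chatbot cyclically. Let $\eta>0$, and let every corrupted response be replaced by one fixed token. For every masked hard-attention Transformer without position embeddings and every $\gamma>0$, there is a fixed input sequence on which its last proposal is wrong with probability at least $1/2-\gamma$.*

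If no such word exists, the chatbot is counter-free, and hard attention can run it from the user's inputs alone (Yang et al., 2024). For this architecture, therefore, noise eventually removes the entire benefit of the implicit scratchpad.

### 4.2 What Do Counterfactual Edits Show?

If editing an earlier response changes a later one, as Friedman et al. observed, the model reads its outputs. The opposite result does not show that it ignores them.

**Corollary 4.** *For every $k$, the program of Theorem 1(a) can be chosen so that editing any $k$ responses of a correct transcript changes none of its outputs. Editing responses independently at rate $\eta$ changes none with probability at least $1-\delta$. Yet for the cups chatbot, the program errs on some input when all responses are overwritten by a fixed token, unless $\mathsf{TC}^0=\mathsf{NC}^1$.*

The same caution applies to tests of chain-of-thought faithfulness that insert isolated mistakes (Lanham et al., 2023).

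## 5 Discussion and Related Work

**Expressivity with intermediate outputs.** Liu et al. (2023) simulate solvable automata in constant depth, and we use their mechanism on quiet runs. Merrill and Sabharwal (2024) and Li et al. (2024) characterize the power of a scratchpad that is noiseless and freely designed. Here the scratchpad is noisy and prescribed. Theorem 1(b) follows directly from Barrington et al. (1992). Our main contributions are Theorems 1(a) and 2.

**Accumulation of errors.** Dziri et al. (2023) analyze how local errors compound across reasoning steps. Kavuncu and Hafez (2026) note that a model applying the cellular automaton Rule 30 to its own latest row cannot recover from a wrong bit. Theorem 2(c) shows that access to $O(\log n)$ earlier rows suffices, for every such rule, even when those rows are noisy too.

**Reliable computation.** Fault-tolerant circuits (von Neumann, 1956), reliable cellular automata (Gács, 1986) and interactive codes (Schulman, 1996) replace a computation by a redundant one. Our setting differs in both directions: the transcript cannot be changed, but one shallow forward pass is reliable.

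Several ingredients have classical sources. Shrinking a set of candidate states comes from homing experiments (Moore, 1956), and comparing paths with a noisy record from Viterbi (1967). The confidence update is the majority vote of Boyer and Moore (1991). Counting bad paths is a Peierls argument, as in Toom (1980). Patching draws on the treatment of errors scale by scale in Gács (1986), and on bounds for dense connected sets of errors (Fawzi et al., 2018).

## 6 Conclusion

Reading its own outputs need not make a Transformer fragile. For every transcript-solvable chatbot and every sparse computation, the ordinary transcript already contains enough redundancy for a shallow model to correct a constant rate of errors.

**Limitations.** These are representation results, and we do not show that training finds these mechanisms. The feedforward tables have polynomial size, but the exponent depends on the chatbot and the noise rate, and can be large. We treat substitutions at independently chosen turns, with the user's inputs intact.

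Theorem 2 does not cover users who adapt to the noise, or rules that search all earlier responses by content. We do not claim that its thresholds are optimal. Whether the depth in Theorem 2(b) can be made constant remains open.

## References

- D. Barrington. 1989. Bounded-width polynomial-size branching programs recognize exactly those languages in NC¹. *JCSS*.
- D. Barrington, K. Compton, H. Straubing, and D. Thérien. 1992. Regular languages in NC¹. *JCSS*.
- R. Boyer and J S. Moore. 1991. MJRTY: A fast majority vote algorithm. In *Automated Reasoning*.
- N. Dziri et al. 2023. Faith and fate: Limits of Transformers on compositionality. *NeurIPS*.
- O. Fawzi, A. Grospellier, and A. Leverrier. 2018. Efficient decoding of random errors for quantum expander codes. *STOC*.
- D. Friedman, A. Panigrahi, and D. Chen. 2024. Representing rule-based chatbots with Transformers. arXiv:2407.10949.
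- P. Gács. 1986. Reliable computation with cellular automata. *JCSS*.
- A. Kavuncu and M. B. Hafez. 2026. LSTM-UT and bounded gated memory for looped Transformers. arXiv:2609.19521.
- K. Krohn and J. Rhodes. 1965. Algebraic theory of machines I. *Trans. AMS*.
- T. Lanham et al. 2023. Measuring faithfulness in chain-of-thought reasoning. arXiv:2307.13702.
- Z. Li, H. Liu, D. Zhou, and T. Ma. 2024. Chain of thought empowers Transformers to solve inherently serial problems. *ICLR*.
- B. Liu, J. Ash, S. Goel, A. Krishnamurthy, and C. Zhang. 2023. Transformers learn shortcuts to automata. *ICLR*.
- W. Merrill and A. Sabharwal. 2023. The parallelism tradeoff: Limitations of log-precision Transformers. *TACL*.
- W. Merrill and A. Sabharwal. 2024. The expressive power of Transformers with chain of thought. *ICLR*.
- E. Moore. 1956. Gedanken-experiments on sequential machines. In *Automata Studies*.
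- L. Schulman. 1996. Coding for interactive communication. *IEEE Trans. Inf. Theory*.
- A. Toom. 1980. Stable and attractive trajectories in multicomponent systems. In *Multicomponent Random Systems*.
- A. Viterbi. 1967. Error bounds for convolutional codes and an asymptotically optimum decoding algorithm. *IEEE Trans. Inf. Theory*.
- J. von Neumann. 1956. Probabilistic logics and the synthesis of reliable organisms from unreliable components. In *Automata Studies*.
- G. Weiss, Y. Goldberg, and E. Yahav. 2021. Thinking like Transformers. *ICML*.
- A. Yang, D. Chiang, and D. Angluin. 2024. Masked hard-attention Transformers recognize exactly the star-free languages. *NeurIPS*.

## A Construction Details

To bound failure probabilities, we analyze the process in which $y_t=b_t$ at every uncorrupted turn. It agrees with the real process until the first wrong proposal, so the two have the same failure probability.

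Let $\chi_t=-1$ if turn $t$ is corrupted and $\chi_t=1$ otherwise. With $\theta=\sqrt{\eta/(1-\eta)}<1$,
$$\mathbb E\,\theta^{\chi_t}=(1-\eta)\theta+\eta/\theta=\rho. \tag{1}$$

### A.1 Basic Operations

Attention with a constant key gives prefix sums, and attention with $\mathrm{key}(j)=j$ gives lookups. The latest marked position is the marked position whose running count of marks equals the current count.

Compilation on $n$ positions is standard. The score $-(q-k)^2$ is bilinear in $(1,q,q^2)$ and $(1,k,k^2)$. After scaling, softmax gives the mean over matching positions to any inverse-polynomial accuracy. A start token that always matches reveals the number of matches, as in RASP's `selector_width`. Only polynomially many results are possible, so a ReLU network of polynomial width can round them and apply any table.

**Lemma 5** (Krohn and Rhodes, 1965; Liu et al., 2023). *If every subgroup of a finite automaton's transition monoid is solvable, a program computes its state at every position.*

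*Proof.* By the Krohn–Rhodes theorem, the automaton is simulated by a finite cascade of two-state reset automata and counters modulo primes. A reset automaton is a lookup of the latest reset. A counter is a prefix sum followed by a remainder. ∎

### A.2 Finite-State Chatbots

A stage receives sets $C_t\subseteq Q$ of size at most $r$, where $r\ge2$ and $C_t$ depends only on the first $t$ recorded turns. It produces sets $C'_t$ of the same kind, of size at most $r-1$.

We always have $C_0=\{q_0\}$. The first stage receives $C_t=Q$ for $t\ge1$, with $r=|Q|$. After the last stage, the model proposes $o(q,a_t)$, where $q$ is the remaining candidate at time $t-1$. If there is none, it proposes a default token.

**One stage.** Turn $u$ is *quiet* if all states in $C_{u-1}$ give the same response to $a_u$ and $C_{u-1}\cdot a_u\subseteq C_u$. Otherwise it is an *event*.

Divide the events, in order, into blocks. Block $i\ge1$ contains
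$$K_i=\lceil c\log_2(i+1)\rceil$$
events, for a constant $c$ chosen below. Let $s_i$ be the time of its last event, and let $s_0=0$.

The *run* from state $p$ at time $s$ is in state $p\cdot a_{s+1}\cdots a_u$ at time $u$. It *survives* to time $t$ if this state lies in $C_u$ for all $s\le u\le t$.

If no block is complete at time $t$, let $C'_t$ contain the state of the run from $q_0$ at time $0$, provided it survives to $t$. Otherwise, let $i$ be the last complete block, and proceed as follows.

1. Take the runs that start in $C_{s_{i-1}}$ at time $s_{i-1}$ and survive to $s_i$.
2. If they occupy $r$ distinct states at time $s_i$, discard one whose responses differ from the record at the largest number of events in block $i$. Break ties in a fixed way.
3. Let $C'_t$ contain the states at time $t$ of the remaining runs that survive to $t$.

Step 1 yields at most $r$ runs, so $|C'_t|\le r-1$.

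**Implementation.** The set $C'_t$ is computed at position $t+1$, where $y_t$ is available. Whether turn $t$ is quiet depends only on $C_{t-1}$, $C_t$ and $a_t$. So does the common response $\beta_t$ at a quiet turn; we use a default if $C_{t-1}$ is empty.

Let $m_t\in M$ be the product of the letters $(a_u,\beta_u)$ over the quiet turns since the latest event, or since the start. At an event, $m_t$ is the identity. This is the state of an automaton that acts on $M$ by right multiplications and resets. Its transition monoid consists of right multiplications and constant maps, so its subgroups are solvable. Lemma 5 computes $m_t$.

A run that lies in the candidate set at the latest event stays in the candidate sets during the following quiet turns, and gives the responses $\beta_u$. Hence $m_t$ maps its state at that event to its state at time $t$.

At each event $u$, form a *summary* consisting of $m_{u-1}$, $a_u$, $y_u$, $C_u$, and the candidate set at the preceding event (or at time $0$). For every run in that set, the summary determines its response at turn $u$, its next state, and whether it survives.

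There are finitely many summaries. Number them $1,\dots,B-1$. A prefix count gives each event its block number $i$ and its offset $j<K_i$. The event emits key $i$ and value $B^j$ times its summary number.

One attention operation now retrieves all summaries of a block that have occurred so far, as the digits of one integer. This integer is below $B^{K_i}$, so it has $O(\log(t+1))$ bits. The integers for the last complete block and the current block, together with $m_t$, determine $C'_t$.

The number of operations does not depend on $c$. The total depth therefore depends only on the chatbot.

**Correctness.** Suppose $q_t\in C_t$ for every $t$. Then the true run always survives, and it can be lost only in step 2.

Suppose step 2 discards it in block $i$. Runs that meet stay together, so the $r$ runs are distinct throughout $[s_{i-1},s_i]$. They therefore fill $C_u$ at each of these times. It follows that every event in the block is a turn at which their responses are not all equal.

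Some run thus differs from the true response at $N\ge K_i/|Q|$ turns of the block. All these turns are events. Let $Z$ be the sum of $\chi_u$ over them.

At each such uncorrupted turn, this run differs from the record and the true run does not. So its number of mismatches exceeds that of the true run by at least $Z$. Since the true run was discarded, $Z\le0$.

To bound the probability of this, fix a stage, a block $i$, and a state $p$. The time $s_{i-1}$ is a stopping time. If it is finite, follow the run from $p$ at that time, whether or not it survives. Let $N_t$ count the later turns up to $t$ at which its response is incorrect, and let $Z_t$ sum $\chi_u$ over those turns.

Whether turn $u$ is counted is determined before its corruption is drawn. By (1),
$$\theta^{Z_t}\rho^{-N_t}$$
is a nonnegative martingale with initial value $1$. If $N_t\ge K_i/|Q|$ and $Z_t\le0$, its value is at least $\rho^{-K_i/|Q|}$. By Ville's maximal inequality, the probability that this ever happens is at most $\rho^{K_i/|Q|}$.

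A union bound over stages, states and blocks gives failure probability at most
$$|Q|^2\sum_{i\ge1}(i+1)^{-c\log_2(1/\rho)/|Q|}.$$
This is at most $\delta$ for large $c$, proving Theorem 1(a). ∎

**The converse.** Suppose a constant-depth Transformer is correct on clean transcripts. A transcript is correct exactly when each response equals the model's proposal on the preceding prefix, since the first incorrect response follows a clean prefix. These comparisons can be made in parallel, so the transcript language is in $\mathsf{TC}^0$.

A regular language whose syntactic monoid contains a nonsolvable group is $\mathsf{NC}^1$-complete under constant-depth reductions (Barrington et al., 1992). The syntactic monoid here is $M$. This proves Theorem 1(b). ∎

**Sharpness.** Modify the cups chatbot to use two responses. During each group of three turns, it spells out in binary the ball's position at the start of the group. A counter modulo three, a finite window and an error flag suffice to check its transcripts, so it is transcript-solvable.

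At $\eta=1/2$, an adversary that flips every corrupted bit makes the record uniform and independent of the inputs. A constant-depth model with failure probability at most $1/3$ would then give randomized $\mathsf{TC}^0$ circuits for finding the ball. Amplifying and fixing the randomness gives $\mathsf{TC}^0=\mathsf{NC}^1$.

**Random replacements.** Suppose instead that $y_t$ is drawn from a known distribution $W(\cdot\mid\hat b_t)$, and that distinct responses give distinct distributions. In step 2, discard a run with the least likelihood on the events of the block. Put
$$\rho=\max_{b\ne b'}\sum_y\sqrt{W(y\mid b)\,W(y\mid b')}<1.$$
Replace $\theta^{Z_t}$ by the square root of the likelihood ratio of the competing run to the true run. The martingale becomes a nonnegative supermartingale, and the same bound follows. (If $\rho=0$, use any value in $(0,1)$.) This covers uniform replacement at every rate below $1$.

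### A.3 Voting

A *$k$-path from $v$* is a sequence of $k$ turns that starts at $v$ and moves to a parent at each step. There are at most $d^{k-1}$ of them.

Condition on the user's inputs. The paths are then fixed, and each consists of distinct turns. By (1) and Markov's inequality, a given $k$-path is at least half corrupted with probability at most $\rho^k$. Hence
$$\Pr[\text{some $k$-path in the first $n$ turns is at least half corrupted}]\le n(d\rho)^k. \tag{2}$$
If $d\rho<1$, this is at most $\delta$ for some $k=O(\log n)$.

Initially every turn has an arbitrary estimate with confidence $0$. In each round, turn $t$ runs its reading procedure on the previous round's estimates. Let $p$ be the result, and let $c$ be the least confidence among the estimates read, with $c=\infty$ if none is read. The new estimate and confidence are
$$
\begin{cases}
(p,\;c+1)&\text{if }p=y_t,\\
(p,\;c-1)&\text{if }p\ne y_t\text{ and }c\ge1,\\
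(y_t,\;1)&\text{if }p\ne y_t\text{ and }c=0.
\end{cases}
$$
They are stored at position $t+1$. A round takes $O(d)$ operations, after which the previous round's features can be discarded.

Define the *score* of an estimate as its confidence if it is correct, and minus its confidence otherwise. Write $\sigma_t^j$ for the score after $j$ rounds. We claim that
$$\sigma_t^{j+1}\ \ge\ \chi_t+\min_{u\text{ parent of }t}\sigma_u^j, \tag{3}$$
where an empty minimum is $\infty$.

First consider the score of $(p,c)$. If all parents have correct estimates, the procedure reads exactly the parents and returns $b_t$, so this score equals the minimum in (3). Otherwise, the first wrong estimate it reads belongs to a parent $u$. Then $c$ is at most the confidence of $u$, so the score is at least $-c\ge\sigma_u^j$.

Next consider the vote. In each of the three cases, a correct $y_t$ raises the score by one, and an incorrect $y_t$ lowers it by at most one. This proves (3).

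By induction, $\sigma_t^k$ is at least the minimum of $\sum\chi_u$ over the $k$-paths from $t$. Outside the event in (2), all these scores are positive, so all estimates are correct. The model obtains its proposal by running the reading procedure on them. This proves Theorem 2(a). ∎

### A.4 Certifying

For a static chatbot, write $b_u=f_u(b_{\mathrm{pa}(u)})$. The parents $\mathrm{pa}(u)$ and the function $f_u$ are known from the instruction. Let $A(v,k)$ be the set of turns on paths from $v$ with at most $k$ turns.

Let $k\ge2$, and let $w$ be any record. An assignment $z:A(v,k)\to\Gamma$ is *certified against $w$* if:

1. $z_u=f_u(z_{\mathrm{pa}(u)})$ for every $u\in A(v,k-1)$;
2. $z$ agrees with $w$ on more than half of every $k$-path from $v$.

**Lemma 6.** *Suppose $w$ agrees with $b$ on more than half of every $k$-path from $v$. Then $b$ is certified, and every certified $z$ has $z_v=b_v$.*

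*Proof.* The first claim is immediate. By condition 1, any turn in $A(v,k-1)$ at which $z$ and $b$ differ has a parent at which they differ. So if $z_v\ne b_v$, they differ along an entire $k$-path from $v$. The record cannot agree with both on more than half of this path. ∎

*Proof of Theorem 2(c).* Choose $k=O(\log n)$ as in (2), with $d=3$. Every turn in $A(v,k)$ has the form $v-iS+j$ with $|j|\le i<k$.

An assignment that obeys $g$ at the non-prompt turns of $A(v,k-1)$ is determined by two sets of values. The first is on $A(v,k)\setminus A(v,k-1)$, which has at most $2k-1$ turns. The second is on the prompt turns in $A(v,k)$. These lie among $1,\dots,S+1$ and occupy at most $2k-1$ residues modulo $S$, so there are at most $2k$ of them.

For each $v$, there are thus at most $|\Gamma|^{4k}=n^{O(1)}$ such assignments, and they can be listed in advance.

One attention layer retrieves the $O(k^2)$ relevant inputs and recorded responses. To certify a listed assignment, the model compares it with the prompt and evaluates at most $3^k$ majorities. It tests all assignments in parallel and returns $z_v$ for a certified one.

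This is a threshold circuit of constant depth and polynomial size. A threshold gate on bits is a difference of two ReLUs, so feedforward layers implement it. By (2) and Lemma 6, all decoded responses are correct with probability at least $1-\delta$. The model then applies $f_t$ to the decoded parents of turn $t$. ∎

### A.5 Patching

We prove Theorem 2(b). Let $K=2^J$ be the least power of two with $K\ge\log_2(2n/\delta)$, and let $E$ be the set of corrupted turns.

**Clusters.** A *cluster rooted at $t$* is a set $W\ni t$ in which every turn is reached from $t$ by a path inside $W$.

Explore a cluster of size $m$ in breadth-first order, and record for each of the $dm$ parent slots whether it discovers a new member. This string has $m-1$ ones and determines the cluster. There are therefore at most $\binom{dm}{m-1}\le(ed)^m$ such clusters.

A given cluster of size $m$ contains at least $m/12$ corrupted turns with probability at most $2^m\eta^{m/12}$. Since $\eta\le(4ed)^{-12}$,
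$$n\sum_{m\ge K}\bigl(2ed\,\eta^{1/12}\bigr)^m\le n\,2^{1-K}\le\delta .$$
We may thus assume that, within the first $n$ turns,
$$|W\cap E|<|W|/12\quad\text{for every cluster $W$ with }|W|\ge K. \tag{4}$$

**The decoder.** Fix the turn $t$ to be decoded. A *patch* $\pi$ assigns tokens to a set $W_\pi$, which is either empty or a cluster rooted at $t$ of size at most $4K$. Let $y^\pi$ be the record with these tokens substituted. There are $2^{O(K)}=n^{O(1)}$ patches.

We define estimates $D_j(v,\pi)$ for $0\le j\le J$, starting with
$$D_0(v,\pi)=y^\pi_v.$$
To compute $D_{j+1}(v,\pi)$, consider for every patch $\pi'$ the assignment
$$z_u=D_j(u,\pi'),\qquad u\in A(v,2^{j+1}).$$
Return $z_v$ for the first $\pi'$ whose assignment is certified against $y^\pi$, with $k=2^{j+1}$. If there is none, return a default token. The decoded response is $D_J(t,\varnothing)$.

**Correctness.** Call $(v,\pi)$ *$j$-good* if:

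1. $\pi$ assigns correct responses;
2. some cluster $W^+$ rooted at $t$ contains $W_\pi\cup\{v\}$ and satisfies
$$|W^+|\le 6\,|W_\pi\cap E|+2K-2^{j+1}+1;$$
3. fewer than half the turns of every $2^j$-path from $v$ lie in $E\setminus W_\pi$.

The pair $(t,\varnothing)$ is $J$-good. For condition 2, take $W^+=\{t\}$. Condition 3 follows from (4), because a path is a cluster.

It remains to show that $D_j(v,\pi)=b_v$ for every $j$-good pair. For $j=0$, this follows from conditions 1 and 3.

Assume the claim for $j$, and let $(v,\pi)$ be $(j+1)$-good. Start with $W=W^+$, so that
$$|W|\le6\,|W\cap E|+2K-2^{j+2}+1. \tag{5}$$

Suppose some $u\in A(v,2^{j+1})$ starts a $2^j$-path with at least half its turns in $E\setminus W$. Add this path to $W$, together with a shortest path from $v$ to $u$. The result is again a cluster rooted at $t$. We have added at most $3\cdot2^j$ turns, including at least $2^j/2$ new turns of $E$, so (5) still holds. Repeat until no such $u$ remains.

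By (5), $|W|\le6|W\cap E|+2K$. If $|W|\ge K$, then (4) gives $|W|<|W|/2+2K$. In either case $|W|<4K$. Assigning the correct responses on $W$ therefore defines a patch $\pi'$.

For every $u\in A(v,2^{j+1})$, the pair $(u,\pi')$ is $j$-good. Conditions 1 and 3 hold by construction. For condition 2, add a shortest path from $v$ to $u$ to $W$; it has at most $2^{j+1}$ turns, so (5) gives the required bound.

By induction, $D_j(\cdot,\pi')$ equals $b$ on $A(v,2^{j+1})$. Conditions 1 and 3 for $(v,\pi)$ give the hypothesis of Lemma 6 with $w=y^\pi$. So the assignment from $\pi'$ is certified, and every certified assignment has the value $b_v$ at $v$. Hence $D_{j+1}(v,\pi)=b_v$.

**Implementation.** An *address* is a word over $\{1,\dots,d\}$ that says which parents to follow from $t$. Addresses that follow a missing parent are marked invalid. There are polynomially many addresses of length at most $4K$.

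If every position knows the turns named by its addresses of length at most $2^i$, one layer of parallel lookups gives those of length at most $2^{i+1}$. After $O(\log K)$ layers, the model has the index, recorded token and function $f_u$ at every address of length at most $4K$. The decoder uses only these turns.

Represent a patch by a prefix-closed set of at most $4K$ addresses, with a token for each. Every patch has such a representation, obtained from a spanning tree. The counting argument above bounds the number of representations by $2^{O(K)}$. Invalid addresses are ignored, and if two addresses name the same turn, the first takes precedence.

All values of $D_0$ now follow from equality tests between indices. All required values of $D_{j+1}$ follow from those of $D_j$ by a threshold circuit of constant depth and polynomial size: it checks the rules, checks the majorities along paths, and selects the first certified assignment.

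The decoder for turn $t$ thus takes $O(J)=O(\log\log n)$ layers at position $t+1$. A final lookup of the decoded parents gives each proposal. ∎

## B Proofs for Section 4

*Proof of Proposition 3.* Choose an input word $x$, a state $p$ and an integer $\ell\ge2$ such that $p\cdot x\ne p$ and $p\cdot x^\ell=p$. Let $u$ be an input word leading to $p$. By minimality, some input word $z$ receives different final responses from $p$ and from $p\cdot x$.

Masked hard-attention Transformers without position embeddings recognize only star-free languages (Yang et al., 2024). The model's proposal is therefore determined by the state of a counter-free automaton reading the recorded conversation.

Let the user enter $u$ and then repeat $x$. The automaton's states after successive copies of $x$ form a finite Markov chain. Let $\tilde x$ be the recorded form of $x$ when all its responses are overwritten. At each step, the chain follows $\tilde x$ with probability at least $\eta^{|x|}$.

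Since the automaton is counter-free, repeating $\tilde x$ leads from any state to a state fixed by $\tilde x$. Every closed communicating class thus contains a state with a self-loop, and is aperiodic. It follows that the distribution of the chain converges.

The distributions of the last proposals on $ux^{m\ell}z$ and $ux^{m\ell+1}z$ therefore approach each other in total variation as $m\to\infty$. The correct responses differ, so the two success probabilities sum to at most $1+o(1)$. ∎

*Proof of Corollary 4.* In App. A.2, take $c>2k|Q|$ as well. If only $k$ responses are edited, the competing run has $N\ge K_i/|Q|>2k$, and hence $Z\ge N-2k>0$. The true run is never discarded. The claim about independent edits is the probability bound proved in App. A.2.

Finally, a program for the cups chatbot that stayed correct on a constant record would find the ball from the user's inputs alone. That problem is $\mathsf{NC}^1$-hard (Barrington, 1989), so this would imply $\mathsf{TC}^0=\mathsf{NC}^1$. ∎
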